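# Order in CAOS: The Limits of Leave-One-Out Calibration with Unequal References

Claude

*Autonomous unpublished manuscript*

## Abstract

CAOS (Waldron, 2026) calibrates prediction sets by leave-one-out. On exchangeable data it has coverage $1-\alpha$, provided that its score is monotone and treats all reference examples alike. We determine how far the second condition can be relaxed. Give each of the $n$ examples a fixed tag from a partially ordered set, such as a weight or a prompt template, and call a score monotone if adding references or raising tags never increases it. We prove that the guarantee holds for all monotone scores, at all levels, if and only if the tags are totally ordered. Sufficiency follows from a matrix rank argument, and necessity from counterexamples with i.i.d. data. When the tags form $L$ mutually incomparable chains, the largest holding $h$ examples, the worst-case miscoverage on exchangeable data is $\min\{1,2\alpha,\alpha n/h\}$, up to $O(\sqrt{\log n/n}+L/n)$.

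## 1. Introduction

In one-shot prediction, each labeled example turns a pretrained model into a predictor. Conformal Aggregation of One-Shot Predictors (CAOS; Waldron, 2026) combines these predictors and calibrates the result on the same examples, with no loss of marginal coverage. Its proof uses two properties of the nonconformity score. The score is symmetric in the reference examples, and it cannot increase when a reference is added.

There are good reasons to give up symmetry. Every reference costs a model call at test time, so one may want only some examples to serve as references while all of them calibrate. One may also favor recent references, or divide the references between two prompt templates.

The first of these variants appears in Waldron's own ablation study. "Split CAOS (ref)" uses half of the data as references and all of it for calibration. Its average set size is 17.47, against 16.14 for CAOS and 36.07 for the split conformal baseline. The CAOS theorem does not cover this variant. We show that the natural extension of its proof also fails, because the corresponding full conformal method can miss almost twice as often as it should.

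This leads to the question we study: *Which unequal roles can be assigned to the reference examples, in advance, without losing the coverage guarantee?*

The answer is that the roles must be totally ordered, in the sense that moving a reference to a higher role can only lower scores. Restricted pools and unequal weights meet this condition. Two unrelated templates do not.

We make three contributions:

1. We prove coverage $1-\alpha$ for totally ordered roles, monotone scores and exchangeable data. For every other assignment of roles, we construct a monotone score and i.i.d. data that violate the guarantee at some level.
2. We find the worst-case miscoverage on exchangeable data, up to a vanishing error, when the roles form a bounded number of mutually incomparable chains.
3. We show that the CAOS score itself, with two templates and $k=n-1$, can have miscoverage $2/(n+2)$ on i.i.d. data at level $\alpha=1/(n+1)$.

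## 2. Related Work

The closest result is Theorem 4.1 of Waldron (2026), which is the case of equal tags in our Theorem 4.1(a). It shows that the leave-one-out set contains a full conformal set (Vovk et al., 2005). The jackknife-minmax of Barber et al. (2021) obtains coverage $1-\alpha$ by a similar domination argument. Without monotonicity, the jackknife+ and its recent extensions guarantee $1-2\alpha$ (Barber et al., 2021; Bhattacharyya et al., 2026), or $1-\alpha$ with a randomized level (Gasparin, 2026). These results assume that the score is symmetric in the training examples.

We borrow the language of tags from Barber et al. (2023). They allow arbitrary nonsymmetric algorithms by swapping the tag of the test point with that of a randomly chosen point. Their method also permits weighted quantiles and departures from exchangeability, which we do not treat. The procedure studied here is deterministic and never uses the test point as a reference.

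Our validity proof adapts a method from extremal set theory: bound the size of a family by exhibiting a triangular matrix of small rank (Lovász, 1977; Frankl, 1982). Blokhuis (1990) used products of differences for this purpose. One factor of our matrix is, after reindexing, the top double Schubert polynomial of Lascoux and Schützenberger (see Macdonald, 1991). None of that theory is needed below.

The constant in Theorem 4.2 is the one known for weighted averages of arbitrarily dependent p-values (Rüschendorf, 1982; Vovk and Wang, 2020). Its extremal couplings make a weighted sum of uniform variables as nearly constant as possible (see Wang and Wang, 2016). Our contribution there is to realize such a coupling with a single monotone score.

## 3. Background

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be the labeled examples, with $n\ge2$. We give the test example the index $0$. Throughout, $\alpha\in[1/(n+1),1)$ and
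$$m=\lfloor\alpha(n+1)\rfloor\in\{1,\dots,n\}.$$

**The CAOS score.** Write $\varphi(z,z')$ for the nonconformity of a target $z$ under the one-shot predictor induced by a reference $z'$. CAOS scores $z$ against a dataset $\mathcal D$ by
$$\Sigma^k_{\min}\{\varphi(z,z'):z'\in\mathcal D\}.$$
Here $\Sigma^k_{\min}$ sums the $k$ smallest elements of a multiset. We set it to $+\infty$ if there are fewer than $k$.

**Tags and monotone scores.** Example $i$ receives a tag $t_i$, fixed before the data are seen. The set $\mathcal T$ of tags in use carries a partial order $\preceq$. A set of indices $I$ is a *chain* if the tags $t_i$, $i\in I$, are pairwise comparable. Equal tags count as comparable.

A *reference set* $R$ is a finite multiset of pairs $(z',t)$. A score is a measurable function $s(z;R)$ with values in $(-\infty,\infty]$. It is *monotone* if
$$s(z;R')\le s(z;R)$$
whenever $R'$ is obtained from $R$ by adding pairs and raising tags. With only one tag, these are the symmetric monotone scores of Waldron (2026).

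**Example 1: Restricted Pools and Weights.** Let $\mathcal T$ be totally ordered, and let $c:\mathcal T\to[0,\infty]$ be a nonincreasing penalty. Then
$$s(z;R)=\Sigma^k_{\min}\{\varphi(z,z')+c(t):(z',t)\in R\}$$
is monotone. Two tags with penalties $\infty$ and $0$ give Split CAOS (ref), where we exclude each pool member from its own references. If the tags are positive weights, the soft minimum $-\log\sum_{(z',t)\in R}t\,e^{-\varphi(z,z')}$ is also monotone.

**Example 2: Two Prompt Templates.** Let $a$ and $b$ be incomparable tags, each with its own one-shot score. Then
$$s(z;R)=\Sigma^k_{\min}\{\varphi_t(z,z'):(z',t)\in R\}\tag{1}$$
is monotone for any $\varphi_a$ and $\varphi_b$.

## 4. Method

**Problem setting and goal.** We run CAOS calibration unchanged, with a tagged score. Let $R_n=\{(Z_i,t_i)\}_{i=1}^n$, and let $R_n^{-i}$ omit the $i$th pair.

> **Algorithm 1: CAOS Calibration with Tags**
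>
> 1. **Input:** tagged data $R_n$, test input $X_0$, level $\alpha$, monotone score $s$.
> 2. Compute $S_i=s(Z_i;R_n^{-i})$ for $i=1,\dots,n$.
> 3. Let $\hat q$ be the $m$th largest of $S_1,\dots,S_n$.
> 4. **Return** $\hat C(X_0)=\{y:s((X_0,y);R_n)\le\hat q\}$.

The threshold is the usual empirical quantile at level $(1-\alpha)(1+1/n)$. With $S_0=s(Z_0;R_n)$,
$$Y_0\notin\hat C(X_0)\iff K:=\#\{i\ge1:S_i\ge S_0\}\le m-1.\tag{2}$$

For given tags and $\alpha$, let $W$ be the supremum of $\Pr(Y_0\notin\hat C(X_0))$ over all example spaces, monotone scores and exchangeable distributions of $(Z_0,\dots,Z_n)$. Our goal is to determine $W$. Scores that ignore the references and are i.i.d. and continuous show that $W\ge m/(n+1)$.

**When the guarantee holds.**

**Theorem 4.1 (Coverage and total order).**

*(a) If the tags are totally ordered, then for every monotone score and all exchangeable data,*
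$$\Pr\bigl(Y_0\notin\hat C(X_0)\bigr)\le\frac m{n+1}\le\alpha.$$

*(b) If two tags are incomparable and $m\le n-1$, there are a monotone score and i.i.d. data with*
$$\Pr\bigl(Y_0\notin\hat C(X_0)\bigr)>\frac m{n+1}.$$
*In particular, the guarantee then fails at each of the levels $\alpha=\frac1{n+1},\dots,\frac{n-1}{n+1}$.*

**How badly it can fail.** The next result treats any number of templates, each of which may have its own totally ordered weights.

**Theorem 4.2 (Worst case for incomparable chains).** *Suppose that the examples are partitioned into $L$ nonempty chains, and that tags from different chains are incomparable. Let $h$ be the size of the largest chain. Then*
$$-5\sqrt{\frac{\log n}n}\;\le\;W-\min\Bigl\{1,\;2\alpha,\;\frac{\alpha n}h\Bigr\}\;\le\;\frac{2(L-1)}n.$$

The lower bound uses a specially built score and data that are exchangeable but not independent. At the smallest level, the worst case for two equally used templates is already attained by the CAOS score on i.i.d. data.

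**Theorem 4.3 (CAOS with two templates).** *Let $n$ be even, and give each of two incomparable tags to $n/2$ examples. There are one-shot scores $\varphi_a,\varphi_b$ and i.i.d. data for which the score (1), with $k=n-1$, satisfies*
$$\Pr\bigl(Y_0\notin\hat C(X_0)\bigr)=\frac{2\lceil m/2\rceil}{n+2}$$
*at every level. This exceeds $m/(n+1)$ for every odd $m$, and equals $W$ for $m=1$.*

Section 5 proves the upper bounds on miscoverage. Section 6 gives the counterexamples. In all constructions we describe only $Z$; one may take $X$ constant and $Y=Z$.

## 5. Theory: Coverage for Totally Ordered Tags

### 5.1 Failure of the Reduction to Full CAOS

Consider a restricted pool $P\subseteq\{1,\dots,n\}$. The natural version of full CAOS scores a pool member $i$ against the pool with $Z_i$ replaced by the hypothesized test point. All other scores stay as they are. At the true label, all $n+1$ scores then have the same marginal distribution. By monotonicity, the resulting set $\hat C_{\rm full}$ lies inside $\hat C$. When $P$ contains every example, this is Waldron's construction.

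**Proposition 5.1 (The full version undercovers).** *Fix $\alpha$ and $0<\beta<\min\{1,2\alpha\}$. For even $n\ge4$, let $|P|=n/2$ and $k=n/2-1$. There are one-shot scores and i.i.d. data such that*
$$\liminf_{n\to\infty}\Pr\bigl(Y_0\notin\hat C_{\rm full}(X_0)\bigr)\ge\beta.$$

The proof is in Appendix A.1. The set $\hat C_{\rm full}$ thus has no $1-\alpha$ guarantee to pass on to $\hat C$, and we need a different argument.

### 5.2 Validity by a Rank Argument

We count the arrangements of a fixed dataset in which the test point is missed. These arrangements will index a square matrix. One lemma shows that the matrix has small rank, and a second shows that it is triangular with a nonzero diagonal.

Relabel the examples so that $t_1\preceq\dots\preceq t_n$, and fix values $z_0,\dots,z_n$, not necessarily distinct. A permutation $\sigma$ of $\{0,\dots,n\}$ places $z_{\sigma(j)}$ in position $j$. Position $0$ is the test position, and position $j\ge1$ has tag $t_j$. Let $S_j(\sigma)$ be the resulting scores, and define
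$$B_\sigma=\{\sigma(j):j\ge1,\ S_j(\sigma)\ge S_0(\sigma)\},\qquad\mathcal F=\{\sigma:|B_\sigma|\le m-1\}.$$
By (2), $\mathcal F$ is the set of arrangements in which coverage fails. For $\sigma,\tau\in\mathcal F$, put
$$M(\sigma,\tau)=\prod_{u\in B_\sigma}\bigl(\tau(0)-u\bigr)\;\prod_{1\le i<j\le n}\bigl(\sigma(j)-\tau(i)\bigr).\tag{3}$$

**Lemma 5.2 (Small rank).** *The real matrix $M$ has rank at most $m\cdot n!$.*

*Proof.* The first product is a polynomial of degree at most $m-1$ in $\tau(0)$, with coefficients that depend only on $\sigma$. The second is a polynomial in $\sigma(1),\dots,\sigma(n)$, of degree at most $j-1$ in $\sigma(j)$, with coefficients that depend only on $\tau$. Expanding both gives
$$M(\sigma,\tau)=\sum_{e_0=0}^{m-1}\ \sum_{\substack{e_1,\dots,e_n\\0\le e_j\le j-1}}\Bigl[a_{e_0}(\sigma)\prod_{j=1}^n\sigma(j)^{e_j}\Bigr]\Bigl[\tau(0)^{e_0}\,b_{e_1,\dots,e_n}(\tau)\Bigr]$$
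for suitable coefficients. This is a sum of $m\cdot n!$ matrices of rank at most one. ∎

**Lemma 5.3 (Triangularity).** *Every diagonal entry of $M$ is nonzero. If $\sigma\ne\tau$ and $M(\sigma,\tau)\ne0$, then $S_0(\tau)<S_0(\sigma)$.*

*Proof.* The diagonal is nonzero because $\sigma$ is injective and $\sigma(0)\notin B_\sigma$.

Now let $\sigma\ne\tau$ and $M(\sigma,\tau)\ne0$. Put $\pi=\tau^{-1}\circ\sigma$, so that the item in position $j$ under $\sigma$ is in position $\pi(j)$ under $\tau$. Since the second product in (3) is nonzero,
$$\pi(j)=0\quad\text{or}\quad\pi(j)\ge j\qquad\text{for every }j\ge1.\tag{4}$$
If $\pi(0)=0$, then $\pi(j)\ge j$ for all $j$. This forces $\pi$ to be the identity, contrary to $\sigma\ne\tau$. Hence $\pi(\ell)=0$ for some $\ell\ge1$, that is, $\sigma(\ell)=\tau(0)$.

The scores $S_\ell(\sigma)$ and $S_0(\tau)$ therefore have the same target. By (4), every reference used in $S_\ell(\sigma)$ is also used in $S_0(\tau)$, with a tag at least as high. Monotonicity gives
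$$S_0(\tau)\le S_\ell(\sigma).$$
Since the first product in (3) is nonzero, $\sigma(\ell)\notin B_\sigma$. This means that $S_\ell(\sigma)<S_0(\sigma)$. ∎

**Corollary 5.4 (Few failures).** $|\mathcal F|\le m\cdot n!$.

*Proof.* List $\mathcal F$ in nondecreasing order of $S_0$. By Lemma 5.3, $M$ is lower triangular with a nonzero diagonal, so its rank is $|\mathcal F|$. Apply Lemma 5.2. ∎

*Proof of Theorem 4.1(a).* Take $z_i=Z_i$. By exchangeability, $\Pr(\sigma\in\mathcal F)$ is the same for all $\sigma$. Therefore
$$\Pr\bigl(Y_0\notin\hat C(X_0)\bigr)=\frac{\mathbb E|\mathcal F|}{(n+1)!}\le\frac m{n+1}.\qquad∎$$

### 5.3 Consequences for Arbitrary Tags

**Corollary 5.5 (Bounds from chains).** *Let the tags be arbitrary, the score monotone and the data exchangeable.*

*(a) For a chain $I$, let $K_I=\#\{i\in I:S_i\ge S_0\}$ and $p_I=(1+K_I)/(|I|+1)$. Then $\Pr(p_I\le v)\le v$ for all $v\ge0$.*

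*(b) If there is a chain of size $h$, and the examples can be partitioned into $L$ chains, then*
$$W\le\min\Bigl\{\frac m{h+1},\ \frac{2(m+L-1)}{n+L}\Bigr\}.$$

*Proof.* For (a), permute only the positions in $I\cup\{0\}$. The other tagged examples belong to every reference set involved, so they can be absorbed into the score, which stays monotone. The argument of Section 5.2 gives $\Pr(K_I\le j-1)\le j/(|I|+1)$ for $1\le j\le|I|$, which is the claim.

The first bound in (b) follows from $K\ge K_I$. For the second, let $I_1,\dots,I_L$ be the partition and set
$$\bar p=\sum_{c=1}^L\frac{|I_c|+1}{n+L}\,p_{I_c}=\frac{K+L}{n+L},\qquad v=\frac{m+L-1}{n+L}.$$
Coverage fails exactly when $\bar p\le v$. The standard bound for averages of p-values follows from convexity and (a):
$$\Pr(\bar p\le v)\le\frac{\mathbb E(2v-\bar p)_+}v\le\max_c\frac{\mathbb E(2v-p_{I_c})_+}v\le\frac1v\int_0^{2v}x\,dx=2v.\qquad∎$$

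**Remarks.** By part (a), any fixed calibration subset may be combined with any fixed reference pool, whatever their overlap. With self-scores excluded, this covers all four CAOS variants in Waldron's data-reuse ablation.

It matters that the tags are fixed. Tags drawn i.i.d., independently of the data, can be treated as part of the examples, and Waldron's argument then applies for any partial order. Assigning two templates by independent coin flips is therefore valid. By Theorem 4.3, assigning each template to exactly half of the examples need not be.

## 6. Counterexamples

The first two constructions use the circle $[0,1)$ with the directed distance
$$d(u,v)=(v-u)\bmod1\in[0,1).$$

### 6.1 Two Templates on a Circle

We use the theorem of Chung and Feller (1949). Consider a uniformly random path starting at height $0$, with $r$ steps $+1$ and $r$ steps $-1$. The number of steps whose higher endpoint is at least $1$ is uniform on $\{0,2,\dots,2r\}$.

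*Proof of Theorem 4.3.* Let the data be i.i.d. uniform on the circle, and set
$$\varphi_a(z,z')=1-d(z',z),\qquad\varphi_b(z,z')=1-d(z,z').$$
These scores are invariant under rotation, so we may assume that $Z_0=0$. Almost surely, the other points are distinct and lie in $(0,1)$. Define
$$G(z)=\sum_{j:\,t_j=a}d(Z_j,z)+\sum_{j:\,t_j=b}d(z,Z_j).$$

A calibration score sums all $n-1$ available terms. The test score drops the largest of its $n$ terms. That term equals $1-\delta$, where $\delta\in(0,1)$ is the smallest summand of $G(0)$. Since $d(z,z)=0$,
$$S_i=n-1-G(Z_i),\qquad S_0=n-1-G(0)+\delta.$$
Substitute $d(u,v)=v-u+\mathbf 1\{u>v\}$. The linear terms cancel because the two tags are used equally often, leaving
$$G(0)-G(Z_i)=\#\{j:t_j=a,\ Z_j\le Z_i\}-\#\{j:t_j=b,\ Z_j<Z_i\}.\tag{5}$$

Read the examples in increasing order, stepping up at each $a$ and down at each $b$. This gives a uniformly random path with $n/2$ steps of each kind. The integer (5) is the higher endpoint of the step at $Z_i$. As $0<\delta<1$, we have $S_i\ge S_0$ exactly when this integer is at least $1$.

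By the Chung–Feller theorem, $K$ is uniform on $\{0,2,\dots,n\}$. Exactly $\lceil m/2\rceil$ of these $n/2+1$ values are at most $m-1$, which proves the formula. For odd $m$, it equals $(m+1)/(n+2)>m/(n+1)$. For $m=1$, it meets the bound of Corollary 5.5(b) with $h=n/2$. ∎

**Table 1.** Miscoverage in Theorem 4.3 at $n=100$, the sample size of Waldron's landmarking experiment.

| Target $\alpha$ | $m$ | Miscoverage |
|---|---|---|
| 0.01 | 1 | $1/51\approx0.0196$ |
| 0.03 | 3 | $2/51\approx0.0392$ |
| 0.05 | 5 | $3/51\approx0.0588$ |

### 6.2 Any Two Incomparable Tags

The case $n=2$ of the circle example can be embedded in any tag assignment that is not a chain. We switch it on only when the other references carry exactly the remaining tags. A penalty term keeps this switch monotone.

*Proof of Theorem 4.1(b).* Suppose that $a=t_1$ and $b=t_2$ are incomparable.

**Data.** Let $\theta=1-1/n$. Each example has a type and an independent uniform location $u$ on the circle. The type is *high*, *middle* or *low*, with probabilities $\theta/2$, $1/2$ and $(1-\theta)/2$.

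**Score.** Let $R^{\rm out}$ consist of the high and low references in $R$. Call $R$ *critical* if the multiset of tags in $R^{\rm out}$ is $\{t_3,\dots,t_n\}$. Put
$$\Phi(R)=\sum_{(z',t)\in R^{\rm out}}\#\{t'\in\mathcal T:t'\preceq t\}.$$
If $R$ is not critical, let $g(u;R)=u$. If it is critical, let $g(u;R)$ be the minimum of $1$ and the following numbers:

- $1-d(u',u)$, for each middle reference with location $u'$ and tag $t\succeq a$;
- $1-d(u,u')$, for each middle reference with location $u'$ and tag $t\succeq b$.

A target $z$ with location $u$ receives the score
$$s(z;R)=\begin{cases}3+u&\text{if }z\text{ is high},\\ \exp\bigl(g(u;R)-\Phi(R)\bigr)&\text{if }z\text{ is middle},\\ -1+u&\text{if }z\text{ is low}.\end{cases}$$
High scores always exceed middle scores, which always exceed low scores.

**Monotonicity.** Only middle targets need checking. Adding a high or low reference, or strictly raising its tag, increases $\Phi$ by at least $1$. Since $g\in[0,1]$, the score cannot increase. Adding a middle reference, or raising its tag, changes neither $\Phi$ nor criticality, and can only lower $g$.

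**Miscoverage.** Compare $s$ with the score $s^\circ$ that gives middle targets the value $e^u$ and otherwise agrees with $s$. Its values are i.i.d. and continuous, so its miscoverage is exactly $m/(n+1)$.

In a given dataset, all middle targets see the same $R^{\rm out}$. The two scores therefore give the same count $K$ outside the event
$$E=\{Z_0\text{ is middle and }R_n\text{ is critical}\}.$$
This event has positive probability and depends only on which examples are middle. On $E$, exactly two labeled examples are middle, and their tags are $a$ and $b$. Call their locations $u_a$ and $u_b$, and call the test location $u_0$.

On $E$ we have $K=H+J$. Here $H$ counts the high examples, and $J$ counts the middle labeled examples whose score is at least the test score. Given $E$, the variable $H$ is $\mathrm{Binomial}(n-2,\theta)$ and independent of the three locations.

Under $s^\circ$, the count $J$ is uniform on $\{0,1,2\}$. Under $s$, both middle calibration points have $g=1-d(u_a,u_b)$, while the test point has
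$$g=1-\max\{d(u_a,u_0),\,d(u_0,u_b)\}.$$
If $u_0$ lies on the directed arc from $u_a$ to $u_b$, both distances are smaller than $d(u_a,u_b)$, so $J=0$. Otherwise $d(u_a,u_0)>d(u_a,u_b)$, so $J=2$. Each case has probability $1/2$.

Passing from $s^\circ$ to $s$ thus raises $\Pr(J\le0\mid E)$ by $1/6$ and lowers $\Pr(J\le1\mid E)$ by $1/6$. Hence
$$\Pr\bigl(Y_0\notin\hat C(X_0)\bigr)-\frac m{n+1}=\frac{\Pr(E)}6\Bigl[\Pr(H=m-1\mid E)-\Pr(H=m-2\mid E)\Bigr].$$
For $m=1$, the bracket is positive. For $2\le m\le n-1$, the ratio of its two terms is $(n-m)(n-1)/(m-1)>1$, so it is positive again. ∎

### 6.3 The Worst Case for Incomparable Chains

*Proof of Theorem 4.2.* The upper bound follows from Corollary 5.5(b), because
$$\frac m{h+1}\le\frac{\alpha n}h,\qquad\frac{2(m+L-1)}{n+L}\le2\alpha+\frac{2(L-1)}n.$$

For the lower bound, let $n_1,\dots,n_L$ be the chain sizes, and put
$$\rho=\max\{h,n/2\},\qquad\beta=\min\Bigl\{1,\frac{m-\sqrt{n\log n}}\rho\Bigr\}.$$
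We will show that $W\ge\beta-n^{-2}$. This is trivial if $\beta\le0$, so assume that $\beta>0$.

**A coupling of uniform variables.** Choose unit vectors $v_1,\dots,v_L\in\mathbb R^3$ with
$$\Bigl\|\sum_cn_cv_c\Bigr\|=2\rho-n.$$
If $h\ge n/2$, point the vector of a largest chain opposite to all the others. If $h<n/2$, use the edge directions of a closed polygon with side lengths $n_1,\dots,n_L$. Such a polygon exists because every side is shorter than the sum of the others.

For $x$ on the unit sphere, let $\gamma_c(x)=(1+\langle v_c,x\rangle)/2$. If $x$ is uniform on the sphere, then $\gamma_c(x)$ is uniform on $[0,1]$, by Archimedes' theorem. For every $x$ on the sphere,
$$\sum_cn_c\gamma_c(x)\le\rho.\tag{6}$$

**Data and score.** The data are a uniformly random ordering of the items $0,\dots,n$. Give each item $u$ a point $x_u$ on the sphere and a bit $\xi_u$. These are parameters of the score, chosen below.

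An *assignment* for a target $z$ is a map $\kappa$ from the other $n$ items to $\{1,\dots,L\}$ that takes each value $c$ exactly $n_c$ times. It *extends* $R$ if the items in $R$ are distinct and differ from $z$, and $\kappa(u)$ is the chain of $t$ for every $(u,t)\in R$. Define
$$s(z;R)=\max_{\kappa\text{ extends }R}\ \xi_z\Bigl(1+\sum_{u\ne z}\gamma_{\kappa(u)}(x_u)\Bigr),$$
where an empty maximum is $0$. Adding a reference can only shrink the set of extensions. Raising a tag leaves its chain unchanged. So $s$ is monotone.

**Miscoverage.** The test score has exactly one extension, namely the observed assignment. The $i$th calibration score also has exactly one, in which $Z_0$ takes the place of $Z_i$ in its chain $c(i)$. If $\xi_{Z_0}=1$, it follows that
$$S_i\ge S_0\iff\xi_{Z_i}=1\ \text{ and }\ \gamma_{c(i)}(x_{Z_i})\le\gamma_{c(i)}(x_{Z_0}).$$

Draw all parameters independently of each other and of the data, with $x_u$ uniform on the sphere and $\xi_u\sim\mathrm{Bernoulli}(\beta)$. Condition on the data, on $x_{Z_0}$, and on $\xi_{Z_0}=1$. Then $K$ is a sum of $n$ independent indicators. By (6), its mean is
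$$\beta\sum_cn_c\gamma_c(x_{Z_0})\le\beta\rho\le m-\sqrt{n\log n}.$$
Hoeffding's inequality bounds the conditional probability of $K\ge m$ by $n^{-2}$. The miscoverage, averaged over the parameters, is therefore at least $\beta(1-n^{-2})$. Some fixed choice of parameters achieves at least this average, so $W\ge\beta-n^{-2}$.

Finally, $m\ge\alpha n-1$ and $\rho\ge n/2$ give
$$\beta-n^{-2}\ge\min\Bigl\{1,2\alpha,\frac{\alpha n}h\Bigr\}-2\sqrt{\frac{\log n}n}-\frac2n-\frac1{n^2}.$$
For $n\ge2$, we have $2/n+1/n^2\le3\sqrt{\log n/n}$. ∎

## 7. Conclusion

For monotone scores and tags fixed in advance, the symmetry assumption of CAOS can be weakened to a total order on the tags, and no further. Restricted pools and unequal weights keep the finite-sample guarantee without any correction. With a bounded number of mutually incomparable chains, the worst-case miscoverage on exchangeable data is asymptotically $\min\{1,2\alpha,\alpha n/h\}$.

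Two quantitative questions remain open. First, our i.i.d. examples do not show an excess that stays bounded away from zero at fixed $\alpha$ as $n$ grows, and we do not know whether one is possible. Second, we have not determined $W$ for general partial orders, such as two templates with a common lower tag.

## Impact Statement

This work is theoretical. Its guarantees concern marginal coverage under exchangeability. The counterexamples are worst-case constructions, and those based on the CAOS score use large $k$. They do not show that CAOS with $k=3$ undercovers in any application.

## A. Detailed Proofs

### A.1 Proof of Proposition 5.1

Let the data be i.i.d. uniform on $[0,1]$, and take
$$\varphi(z,z')=z'+\frac z{2k}-2\cdot\mathbf 1\{z>\beta\}.$$
Every reference set $\mathcal D$ in the full version has $k+1=n/2$ elements. The score of a target $z$ is therefore
$$\frac z2+\sum_{z'\in\mathcal D}z'-\max\mathcal D-2k\cdot\mathbf 1\{z>\beta\}.$$
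This is negative if $z>\beta$ and nonnegative otherwise.

Consider the event that $Z_0\le\beta$ and some pool member exceeds $\beta$. Its probability tends to $\beta$. On this event, only examples with $Z_i\le\beta$ can score as high as the test point. Replacing such a pool member by $Z_0$ leaves the maximum of the pool unchanged. The full calibration scores of these examples thus satisfy
$$\tilde S_i-S_0=\begin{cases}(Z_0-Z_i)/2,&i\in P,\\(Z_i-Z_0)/2,&i\notin P.\end{cases}$$
On the same event, the number of calibration scores that are at least $S_0$ equals
$$\tilde K=\#\{i\in P:Z_i\le Z_0\}+\#\{i\in\{1,\dots,n\}\setminus P:Z_0\le Z_i\le\beta\}.$$

Given any value $Z_0\le\beta$, the right-hand side is a sum of $n$ independent indicators with total mean $n\beta/2$. Since $\beta/2<\alpha$ and $m/n\to\alpha$, Hoeffding's inequality gives $\Pr(Z_0\le\beta,\ \tilde K\ge m)\to0$. The miscoverage is therefore at least $\beta-o(1)$. ∎
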